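# How Long Must an In-context Example Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2022) explain in-context learning as Bayesian inference in a mixture of hidden Markov models (HMMs). Their guarantees require concepts that are well separated or smoothly parameterized, or a test example that is cut at a random position. We ask how long the examples must be when none of this is assumed. For $N$ concepts with $m$ hidden states and a bounded prompt mismatch, the required length is $\Theta(m\log N)$ when $m\le N\le e^{m^2}$. For arbitrary priors its order lies between $m^3$ and $m^3\log m$. Above this length, the in-context predictor is nearly optimal on average over the number of examples. Below it, the predictor can be right 99% of the time with no examples and wrong 99% of the time with any number of examples from 11 on. The cause is that a mixture can measure time by using up its uncertainty about the concept. If there is one delimiter state and every concept can always return to it, the length required in the limit of many examples falls to $O(m\log m)$, however many concepts there are.

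## 1 Introduction

A language model can often perform a task after reading a few solved instances of it (Brown et al., 2020). Xie et al. (2022) give a model of this ability in which each pretraining document comes from an HMM chosen by a latent *concept*. A prompt consists of $n$ independent examples of length $k$ from one concept, separated by delimiters. The last token of each example is its label, and the language model predicts the test label by conditioning the pretraining distribution on the prompt.

In this model, adding examples does not always help. Each example brings evidence about the concept, but it also brings a delimiter that a rival concept may explain better. Longer examples improve the balance. Xie et al. prove optimality when every rival is far enough from the prompt concept in KL divergence. For closer rivals, they bound the error in terms of a condition number of Fisher information matrices, or else give the test example a random length. They leave open the discrepancy between training and test lengths that the second option creates.

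None of these results gives a sufficient length in terms of the size of the model alone. We therefore ask:

> Given only the number $m$ of hidden states and the number $N$ of concepts, how large must $k$ be for the label to be predicted correctly?

One might expect $k\approx m$. A rival concept with about $k$ states can count to the label and make its only mistake there, and a much smaller HMM cannot count that far. One might also expect $N$ to become irrelevant as $n\to\infty$. We show that both expectations fail.

| Family of concepts | Can fail up to length of order | Succeeds from length of order |
|---|---|---|
| $N\le e^{m^2}$ concepts | $m\log N$ | $m\log (mN)$ |
| Arbitrary prior | $m^3$ | $m^3\log m$ |
| Arbitrary prior, one delimiter state that is always reachable, $n\to\infty$ | $m$ | $m\log m$ |

The main step is the lower bound in the first two rows. We construct concepts that are individually very different from the prompt distribution, but whose average imitates it until just before the label. The construction satisfies all five standing assumptions of Xie et al., and the resulting excess risk is arbitrarily close to 1.

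## 2 In-context learning setting

**Pretraining distribution.** Let $\mathcal V$ be a finite vocabulary and $\mathcal H$ a set of at most $m$ hidden states. A concept $\theta\in\Theta$ specifies a start distribution $\nu_\theta$ and a transition matrix $A_\theta$. The emission probabilities are shared by all concepts. With prior $\pi$, the pretraining distribution is $p(\cdot)=\int p(\cdot\mid\theta)\,\pi(d\theta)$. We assume $|\Theta|\le N$, where $N=\infty$ allows any family.

**Prompt distribution.** Fix a prompt concept $\theta^*$, a prompt start distribution $\mu$ on $\mathcal H$, and $k\ge2$. Let $P$ be the law of $k$ tokens generated by $\theta^*$ when the first state has law $\mu$. We write an example as $O=(x,y)$, with input $x\in\mathcal V^{k-1}$ and label $y\in\mathcal V$. With delimiter token $\#$, the training prompt is
$$S_n=O_1\,\#\,O_2\,\#\cdots O_n\,\#,\qquad O_i\overset{\text{iid}}{\sim}P .$$

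**In-context predictor and task.** Let $Q_n=p(\cdot\mid S_n)$ be the law of the next $k$ tokens. The in-context predictor is $f_n(x)=\arg\max_y Q_n(x,y)$. For a predictor $f$, put $L(f)=P(f(x)\ne y)$. We study the excess risk and its running average,
$$\mathcal E_n=\mathbb E\,L(f_n)-\inf_f L(f),\qquad \overline{\mathcal E}_n=\frac1n\sum_{i=0}^{n-1}\mathcal E_i .$$

### 2.1 Assumptions

We keep the following parts of the assumptions of Xie et al.

**Assumption 1 (Delimiter states).** The states in a set $\mathcal D\subseteq\mathcal H$ always emit $\#$, and the other states never do.

**Assumption 2 (Well-specification).** The prompt concept lies in $\Theta$, and every Euclidean neighborhood of $(\nu_{\theta^*},A_{\theta^*})$ has positive prior mass.

**Assumption 3 (Regularity).** All entries of $\nu_{\theta^*}$ and $A_{\theta^*}$ are positive, and each token can be emitted by some state.

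We measure the *mismatch* between prompting and pretraining by
$$B=\log\frac{d_+}{d_*}+\max_{\nu}KL(\mu\,\|\,\nu),\qquad d_+=\sup_{\theta,h}A_\theta(h,\mathcal D),\quad d_*=\min_hA_{\theta^*}(h,\mathcal D).$$
Here $\nu$ ranges over $\nu_{\theta^*}$ and the rows $A_{\theta^*}(h,\cdot)$ with $h\in\mathcal D$. The two terms play the roles of $\epsilon_{\text{delim}}$ and $\epsilon_{\text{start}}$ in Xie et al. The number $B$ is finite and does not depend on $k$ or $n$.

## 3 Theoretical analysis

### 3.1 High-level approach

Bayesian prediction is never much worse in total log loss than prediction with $\theta^*$. It follows that $KL(P\|Q_n)$ is about $B$ or less on average (Lemma 2). A typical position in the example therefore has error $B/k$, but all of the error could sit at the label.

To exclude this, we construct one next-token rule that approximates *every* mixture of the concepts at position $k$, on inputs drawn from that mixture (Lemma 1). Both $P$ and $Q_n$ are such mixtures, so they nearly agree on inputs that both find plausible. The KL bound shows that most test inputs are of this kind (Lemma 3).

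### 3.2 Heuristic derivation

We explain informally where $m\log N$ comes from. Index the rival concepts by a key $z\in\mathbb F^D$, for a finite field $\mathbb F$. Each rival repeats a block of about $m$ tokens, in which it emits a random query and a linear function of $z$ determined by that query.

Averaged over $z$, the first $D$ answers are uniform, provided the queries are linearly independent. The mixture then looks exactly like noise. After $D$ blocks only one key is consistent with the input, and the next answer almost certainly eliminates it. The mixture thus has a sharp deadline at time about $mD\approx m\log N$, although no single concept has one. Transition matrices can store tables with about $m^2$ entries, so $D$ can be of order $m^2$.

To turn the deadline into a wrong label, we let the rivals postpone their answer whenever they are about to emit a rare label. At the deadline, only the paths that postponed survive, so the rare label is predicted.

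Finally, the training examples must not reveal $z$. We put the whole mechanism in a set of states that never emits a delimiter. Completed examples rule out these states, but the unfinished test example does not.

### 3.3 Formal results

#### 3.3.1 A sufficient length

Define
$$\Lambda=\min\{\log(mN),\ \log m+m^2\log k\},\qquad \varrho_n=\max_{S\in\mathcal V^{n(k+1)}}\log\frac{p(S\mid\theta^*)}{p(S)} .$$

**Theorem 1.** *Under Assumptions 1–3, for all $n\ge1$ and $t>1$,*
$$\overline{\mathcal E}_n\le e^t\sqrt{\frac{8m\Lambda}{k}}+\frac{B+\varrho_n/n}{t-1}.$$
*Moreover, $\varrho_n=o(n)$ and $\varrho_n\le\log(1/\pi(\{\theta^*\}))$.*

The theorem needs no separation, smoothness or mixing of the rival concepts. The test example has the same length as the training examples, and the vocabulary size does not appear. The second term bounds the probability of an exceptional set of prompts and inputs. The remaining ones contribute the first term.

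#### 3.3.2 A necessary length

**Theorem 2.** *For each $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ with the following property. Let $2\le N\le\infty$ and*
$$2\le k\le c_\varepsilon\, m\min\{\log N,\ m^2\}.$$
*Then there is an instance with at most $m$ states, at most $N$ concepts, one delimiter state, $O(1/\varepsilon)$ tokens, $\pi(\{\theta^*\})=1/2$ and $B=\log(48/\varepsilon)$, in which*
$$L(f_0)\le\varepsilon,\qquad L(f_n)\ge1-\varepsilon\quad\text{for every } n\ge\log_2(12/\varepsilon)\text{ and every prompt }S_n .$$
*The instance satisfies Assumptions 1–3 above and Assumptions 1–5 of Xie et al.*

Let $W(m,N,k,B)$ be the supremum of $\limsup_n\overline{\mathcal E}_n$ over instances with mismatch at most $B$. The two theorems locate the transition of $W$ from nearly 1 to nearly 0.

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$ and $B\ge\log(48/\varepsilon)$. There are $c,C>0$ such that, for all $m,N,k\ge2$,*
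$$\begin{aligned}
W&\ge1-2\varepsilon&&\text{if }k\le c\,m\min\{\log N,\ m^2\},\\
W&\le\varepsilon&&\text{if }k\ge C\,m\min\{\log (mN),\ m^2\log m\}.
\end{aligned}$$

#### 3.3.3 Concepts that always return to the delimiter

Xie et al. bound the probability of a delimiter from below for $\theta^*$ only. Theorem 2 exploits this freedom. With one delimiter state, a failure at such lengths that persists for all $n$ has to exploit it.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $|\mathcal D|=1$. Suppose also that, for every $\theta$ in the closure of $\Theta$, the delimiter state is reachable from every state. Then for all $t>1$,*
$$\limsup_{n\to\infty}\overline{\mathcal E}_n\le e^t\sqrt{\frac{8m\log(2m)}{k}}+\frac B{t-1}.$$

Length of order $m$ is still necessary in this setting (Appendix D.1). The limit in $n$ is also essential. For any fixed $n_1$, Theorem 2 remains true for all $n\le n_1$ with every transition of every concept positive (Appendix C.5). At each fixed number of examples $n\ge\log_2(12/\varepsilon)$, cubic length is therefore necessary even for strictly positive HMMs.

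## 4 Discussion and related work

**Bayesian accounts of in-context learning.** Wies et al. (2023) extend the optimality result of Xie et al. to finitely many examples and more general mixtures, again under a KL separation. Hahn and Goyal (2023) and Jeon et al. (2024) prove information-theoretic bounds on errors averaged along a prompt. In Theorem 2, the log-loss error averaged over the tokens of an example is $O(1/k)$, while the label is almost always wrong. So the random test length in Theorem 3 of Xie et al. cannot be removed without introducing a dependence on the size of the model.

**Prediction in HMMs.** Sharan et al. (2018) bound the time-averaged error of short-memory prediction, and Park and Tu (2026) extend this to continuous states. For a fixed time and a *stationary* HMM on a fixed vocabulary, Han, Jiang and Wu (2024) obtain KL risk $O(m^2\log(k/m^2)/k)$, building on Han, Jana and Wu (2021). Lemma 1 uses their device of averaging a universal code over suffixes. We replace stationarity by a sum over hidden states, as Norris, Peres and Zhai (2014) do for hitting probabilities. The lemma can be read as a uniform, fixed-time form of merging of opinions (Blackwell and Dubins, 1962). Hardness of prediction would not by itself give Theorem 2, because the rival mixture must also imitate $P$ and retain the posterior mass for every $n$.

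**Ingredients of the lower bound.** Embedding linear equations in automata goes back to Kearns et al. (1994) and Mossel and Roch (2005), who use it for computational hardness. Slowing a chain with a long cycle appears in an example of Kozma and Zeitouni reported by Norris et al. The forest argument for sums of two table entries is familiar from hashing (Czech et al., 1992). To our knowledge, the use of the key's exhaustion as a clock and the resulting threshold are new.

**When examples hurt.** Xie et al. observe that a few examples can be worse than none, and Lin and Lee (2024) analyze such an early rise in risk. In Theorem 2 the rise is permanent. Reizinger et al. (2024) show that a close approximation of the pretraining distribution can lose the ability to learn in context. Our predictor uses the pretraining distribution exactly.

**Limitations.** The results are worst-case, and we make no empirical claim about trained models. The upper bounds average over $n$. The constant $C$ in Corollary 1 is exponential in $B/\varepsilon$, and we do not claim that the decay of the risk beyond the threshold is sharp. A factor $\log m$ remains for very small and very large families. We have not extended Theorem 3 to several delimiter states.

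## 5 Conclusion

Without separation between concepts, implicit Bayesian inference still succeeds once the examples are long enough. Up to a logarithm, the required length is the number of hidden states times the description length of a concept, which is cubic in the number of states for unrestricted priors. In the worst case, additional examples cannot make up for a shorter length.

## References

- Barron (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*.
- Berk (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37.
- Blackwell and Dubins (1962). Merging of opinions with increasing information. *Ann. Math. Statist.* 33.
- Brown et al. (2020). Language models are few-shot learners. *NeurIPS*.
- Czech, Havas and Majewski (1992). An optimal algorithm for generating minimal perfect hash functions. *Inform. Process. Lett.* 43.
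- Hahn and Goyal (2023). A theory of emergent in-context learning as implicit structure induction. arXiv:2303.07971.
- Han, Jana and Wu (2021). Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947.
- Han, Jiang and Wu (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.
- Jeon, Lee, Lei and Van Roy (2024). An information-theoretic analysis of in-context learning. arXiv:2401.15530.
- Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie (1994). On the learnability of discrete distributions. *STOC*.
- Lin and Lee (2024). Dual operating modes of in-context learning. *ICML*.
- Mossel and Roch (2005). Learning nonsingular phylogenies and hidden Markov models. *STOC*.
- Norris, Peres and Zhai (2014). Surprise probabilities in Markov chains. arXiv:1408.0822.
- Park and Tu (2026). Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956.
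- Paz (1971). *Introduction to Probabilistic Automata*. Academic Press.
- Reizinger, Ujváry, Mészáros, Kerekes, Brendel and Huszár (2024). Position: Understanding LLMs requires more than statistical generalization. arXiv:2405.01964.
- Sharan, Kakade, Liang and Valiant (2018). Prediction with a short memory. arXiv:1612.02526.
- Shtarkov (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.
- Wies, Levine and Shashua (2023). The learnability of in-context learning. arXiv:2303.07895.
- Xie, Raghunathan, Liang and Ma (2022). An explanation of in-context learning as implicit Bayesian inference. *ICLR*; arXiv:2111.02080.

## A Lemmas for Theorem 1

Let $P_{\theta,h}$ be the law of $k$ tokens generated by $\theta$ when the first state is $h$. Both $P$ and $Q_n$ are mixtures of these laws. For laws $Q,Q'$ on $\mathcal V^k$, define
$$\omega(Q,Q')=\sum_{x\in\mathcal V^{k-1}}\min\{Q(x),Q'(x)\}\;TV\big(Q(\cdot\mid x),Q'(\cdot\mid x)\big),$$
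where terms of weight zero are omitted.

**Lemma 1.** *Any two mixtures $Q,Q'$ of the laws $P_{\theta,h}$, $\theta\in\Theta$, $h\in\mathcal H$, satisfy $\omega(Q,Q')\le\sqrt{2m\Lambda/k}$.*

*Proof.* Following Shtarkov (1987), let
$$Z=\sum_{w\in\mathcal V^k}\sup_{\theta,h}P_{\theta,h}(w),\qquad R(w)=\frac1Z\sup_{\theta,h}P_{\theta,h}(w).$$
Clearly $Z\le mN$. Since emissions are shared, $Z$ is also at most the sum over hidden paths of the supremum of the path's probability. Group the paths by their first state and their transition counts. There are at most $mk^{m^2}$ groups. Paths in one group are equally likely under every $(\theta,h)$, so each group contributes at most 1. Hence $\log Z\le\Lambda$, and $KL(P_{\theta,h}\|R)\le\Lambda$ for all $\theta,h$.

For $1\le r\le k$, put
$$\Delta_r(\theta,h)=\mathbb E_{o_{<r}\sim P_{\theta,h}}KL\big(P_{\theta,h}(o_r\mid o_{<r})\,\|\,R(o_r\mid o_{<r})\big)\ge0 .$$
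The chain rule gives $\sum_r\Delta_r(\theta,h)\le\Lambda$. Let $R_r(\cdot\mid x)$ be the conditional law $R(o_r\mid o_{<r})$ evaluated at the *last* $r-1$ tokens of $x$. Let $\bar R=\frac1k\sum_{r=1}^kR_r$.

Draw $(x,y)\sim Q$ together with its concept $\theta$ and hidden path, and let $H$ be the state at position $k-r+1$. Given $(\theta,H)$, the last $r$ tokens are independent of the earlier ones and are distributed as the first $r$ tokens of $P_{\theta,H}$. The law $Q(\cdot\mid x)$ is an average of the laws of $y$ given $(x,\theta,H)$. Convexity of KL therefore gives
$$\mathbb E\,KL\big(Q(\cdot\mid x)\|R_r(\cdot\mid x)\big)\le\mathbb E\,\Delta_r(\theta,H)\le\mathbb E\sum_{h\in\mathcal H}\Delta_r(\theta,h).$$
The law of $\theta$ does not depend on $r$. Averaging over $r$ and using convexity again,
$$\mathbb E_{x\sim Q}\,KL\big(Q(\cdot\mid x)\|\bar R(\cdot\mid x)\big)\le m\Lambda/k .$$
By the inequalities of Pinsker and Jensen, $\sum_xQ(x)\,TV(Q(\cdot\mid x),\bar R(\cdot\mid x))\le\sqrt{m\Lambda/(2k)}$. The same bound holds for $Q'$, and the triangle inequality finishes the proof. ∎

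The next lemma adapts the usual regret argument for Bayesian mixtures (e.g., Barron, 1998).

**Lemma 2.** *We have $\sum_{i=0}^{n-1}\mathbb E\,KL(P\|Q_i)\le nB+\varrho_n$. Also, $\varrho_n=o(n)$ and $\varrho_n\le\log(1/\pi(\{\theta^*\}))$.*

*Proof.* After any nonempty history, the next token is $\#$ with probability at most $d_+$ under $p$, and at least $d_*$ under $\theta^*$. Thus
$$d_+^n\prod_{i<n}Q_i(O_{i+1})\ \ge\ p(S_n)\ \ge\ e^{-\varrho_n}d_*^n\prod_{i<n}p(O_{i+1}\mid S_i,\theta^*).$$
Take logarithms and expectations. Since $O_{i+1}\sim P$ is independent of $S_i$,
$$\sum_{i<n}\mathbb E\,KL(P\|Q_i)\le\sum_{i<n}\mathbb E\,KL\big(P\|p(\cdot\mid S_i,\theta^*)\big)+n\log\frac{d_+}{d_*}+\varrho_n .$$
The laws $P$ and $p(\cdot\mid S_i,\theta^*)$ differ only in the distribution of the first state. For the second law, this distribution is $\nu_{\theta^*}$ if $i=0$, and otherwise a mixture of the rows $A_{\theta^*}(h,\cdot)$ with $h\in\mathcal D$. By data processing and convexity, each divergence on the right is at most $\max_\nu KL(\mu\|\nu)$. This proves the first claim.

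For $\gamma\in(0,1)$, let $U_\gamma$ be the set of concepts whose start and transition probabilities are all at least $1-\gamma$ times those of $\theta^*$. Assumption 2 gives $\pi(U_\gamma)>0$, and
$$p(S)\ge\pi(U_\gamma)(1-\gamma)^{n(k+1)}p(S\mid\theta^*).$$
Letting $n\to\infty$ and then $\gamma\to0$ shows that $\varrho_n=o(n)$. The last claim follows from $p(S)\ge\pi(\{\theta^*\})p(S\mid\theta^*)$. ∎

**Lemma 3.** *Let $Q$ be a law on $\mathcal V^k$ and $f(x)=\arg\max_yQ(x,y)$. For $t>1$,*
$$L(f)-\inf_{f'}L(f')\le2e^t\,\omega(P,Q)+\frac{KL(P\|Q)}{t-1}.$$

*Proof.* Let $\xi=Q(x)/P(x)$ with $x\sim P$. Since $\mathbb E\xi\le1$,
$$KL(P\|Q)\ge\mathbb E[-\log\xi]\ge\mathbb E[\xi-1-\log\xi]\ge(t-1)\,P(\xi<e^{-t}).$$
The excess risk at $x$ is at most $\min\{1,\,2\,TV(P(\cdot\mid x),Q(\cdot\mid x))\}$. Use the first bound where $\xi<e^{-t}$. Elsewhere use the second, together with $P(x)\le e^t\min\{P(x),Q(x)\}$. ∎

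## B Proofs of Theorem 1 and Corollary 1

Apply Lemma 3 to each $Q_i$, bound $\omega(P,Q_i)$ by Lemma 1, and average using Lemma 2. This proves Theorem 1.

The first part of Corollary 1 follows from Theorem 2, since $\inf_fL(f)\le L(f_0)\le\varepsilon$. For the second part, take $t=1+2B/\varepsilon$. It then suffices that $m\Lambda/k\le\varepsilon^2e^{-2t}/32$. For large enough $C$, this follows from either $k\ge Cm\log(mN)$ or $k\ge Cm^3\log m$. ∎

## C Proof of Theorem 2

### C.1 Parameters

Put $\eta=\varepsilon/3$, $\beta=\eta/4$ and $\kappa=4/\beta=48/\varepsilon$. Let $\mathbb F$ be a field of prime order $q\in[9/\varepsilon,18/\varepsilon]$. Set
$$c_\varepsilon=2^{-21}q^{-9},\qquad M=\lfloor m/(128q^2)\rfloor .$$
From $2\le k\le c_\varepsilon m^3$ we get $M\ge1$, and hence $m\le256q^2M$.

Let $\ell$ be the largest integer with $q^\ell\le M$. If $k\ge8\ell+2$, write
$$k=k_0+12MD+8\ell+2,\qquad D\ge0,\quad 0\le k_0<12M. \tag{1}$$
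Otherwise reset $\ell=0$ and take $D=0$ and $k_0=k-2$, so that (1) holds again.

In both cases $D\le k/(12M)\le22c_\varepsilon q^2\min\{\log N,m^2\}$. This gives $q^D\le\sqrt N$ and $D\le M^2/q^3$. Put $s=q^{2\ell}$. In the first case $s>M^2/q^2$, and in the second $D=0$. Therefore
$$q^D+1\le N,\qquad D\le s/q. \tag{2}$$

A *query* is a pair $(u,v)\in\mathbb F^{2\ell}\times\mathbb F^{2\ell}$.

**Lemma 4.** *There are tables $T_1,T_2:\mathbb F^{2\ell}\to\mathbb F^D$ such that, for $D$ independent uniform queries $(u_i,v_i)$, the vectors $\phi_i=T_1(u_i)+T_2(v_i)$ form a basis of $\mathbb F^D$ with probability at least $1-2/q$.*

*Proof.* Choose the table entries independently and uniformly. View the queries as edges of a bipartite multigraph with $s$ vertices on each side. A given ordered list of $2r$ distinct edges shares left and right endpoints alternately around a cycle with probability $s^{-2r}$. By (2), the graph contains a cycle with probability at most $\sum_{r\ge1}(D/s)^{2r}\le1/(q^2-1)$.

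If the graph is a forest, its edges can be ordered so that each has an endpoint untouched by the earlier ones. The $\phi_i$ are then independent and uniform, so they fail to form a basis with probability at most $\sum_{j\ge1}q^{-j}=1/(q-1)$. The two failure probabilities sum to at most $2/q$. Fix tables that do at least as well as the average. ∎

### C.2 The trap

The vocabulary is $\mathcal V=\mathbb F\cup\{\mathsf a,\mathsf b,\#\}$. Call position $j$ a *letter position* if $k-j$ is even, and a *field position* otherwise. Let $P_0$ be the law of $k$ independent tokens that are uniform on $\mathbb F$ at field positions, and equal to $\mathsf a$ or $\mathsf b$ with probabilities $1-\eta$ and $\eta$ at letter positions.

For a key $z\in\mathbb F^D$, the *trap* is the following process. It emits a prefix of $k_0$ tokens and then repeats a block of $12M$ tokens forever. By (1), each block begins at a field position. Within a block:

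1. Positions $1,3,\dots,8\ell-1$ carry a fresh uniform query $(u,v)$. Its *answer* is $\langle z,T_1(u)+T_2(v)\rangle\in\mathbb F$.
2. Positions $8\ell+1$, $8\ell+2$ and $8\ell+3$ are the *early slot*, the *flag* and the *late slot*. With probability $1-\eta$ they carry (answer, $\mathsf a$, uniform symbol). With probability $\eta$ they carry (uniform symbol, $\mathsf b$, answer).

All other tokens, including those of the prefix, are drawn independently as in $P_0$. The trap never emits $\#$. By (1), position $k$ is the flag of block $D+1$.

**Counting states.** A trap state records five things: the position in the prefix or block, a register of at most $\ell$ field symbols, an accumulator in $\mathbb F$, the choice made in step 2, and the token being emitted. The accumulator is reset at the start of each block.

To produce $u=(u',u'')\in\mathbb F^\ell\times\mathbb F^\ell$, the chain first emits the symbols of $u'$ and stores them in the register. In one transition it then draws $u''$ uniformly, adds $\langle z,T_1(u',u'')\rangle$ to the accumulator, and replaces $u'$ by $u''$. It emits the symbols of $u''$ in turn, starting with this transition, and deletes each as it is emitted. It produces $v$ in the same way using $T_2$. The accumulator then holds the answer.

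Each nonzero register length occurs at no more than 8 positions of the block. The number of (position, register) pairs is therefore at most
$$k_0+12M+8\sum_{r=1}^{\ell}q^r\le40M .$$
So there are at most $40M\cdot q\cdot2\cdot(q+2)\le120q^2M$ trap states. The states and their emissions do not depend on $z$.

Let $G$ be the law of the first $k$ tokens of the trap, averaged over a uniform key.

**Lemma 5.** *There is a set $E$ of inputs, each of positive $P_0$-probability, such that $P_0(E)\ge1-3/q$ and, for all $x\in E$,*
$$G(x,\mathsf b)=\eta P_0(x),\qquad G(x,y)=0\quad\text{for }y\ne\mathsf b.$$

*Proof.* Let $P_0(x)>0$. The input $x$ contains $D$ complete blocks and ends with the early slot of block $D+1$. Let $\phi_1,\dots,\phi_{D+1}$ be the vectors of its queries. For $i\le D$, let $\sigma_i$ be the early slot of block $i$ if its flag is $\mathsf a$, and the late slot otherwise. Let $\sigma_{D+1}$ be the last token of $x$.

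Under key $z$, block $i\le D$ has likelihood ratio $q\,\mathbf 1[\langle z,\phi_i\rangle=\sigma_i]$ relative to $P_0$. Suppose that $\phi_1,\dots,\phi_D$ form a basis. Then exactly one key $\hat z$ satisfies these $D$ equations, and its likelihood ratio $q^D$ cancels its weight $q^{-D}$. Hence
$$G(x,\mathsf b)=\eta P_0(x),\qquad G(x,\mathsf a)=(1-\eta)\,q\,\mathbf 1[\langle\hat z,\phi_{D+1}\rangle=\sigma_{D+1}]\,P_0(x),$$
and no other label is possible.

Let $E$ be the event that the vectors form a basis and this last indicator is zero. Under $P_0$, the token $\sigma_{D+1}$ is uniform and independent of the earlier tokens. Lemma 4 gives $P_0(E)\ge(1-2/q)(1-1/q)\ge1-3/q$. ∎

### C.3 The concepts

The law $P_0$ is generated by a Markov kernel $K_0$ on $\mathcal V$ started from $\#$. A field symbol is followed by a letter, a letter is followed by a field symbol, and $K_0(\#,\cdot)$ is the law of position 1.

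Fix a distribution $\lambda$ on $\mathcal V$ with distinct positive masses. For a small $\delta>0$, chosen in Section C.4, put
$$K(o,\cdot)=(1-\delta)K_0(o,\cdot)+\delta\lambda,\qquad d=\delta\lambda(\#).$$
Define a second kernel with more frequent delimiters by
$$K'(o,\#)=\kappa d,\qquad K'(o,o')=\frac{1-\kappa d}{1-d}K(o,o')\quad(o'\ne\#).$$

The hidden states are the trap states and one *ordinary* state for each token. Their number is at most $120q^2M+q+3\le m$. Each state emits a fixed token. The ordinary state for $\#$ is the only delimiter state.

- **Prompt concept $\theta^*$.** From a state emitting $o$, draw $o'\sim K(o,\cdot)$ and move to a uniformly chosen state emitting $o'$. The tokens then form a Markov chain with kernel $K$.
- **Rival $\theta_z$, for $z\in\mathbb F^D$.** From an ordinary non-delimiter state, move among the ordinary states according to $K'$. From the delimiter state, do the same with probability $\beta$, and otherwise start the trap with key $z$. The trap is never left.

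Each concept's start distribution is its transition row from the delimiter state, and $\mu=\nu_{\theta^*}$. The prior gives mass $1/2$ to $\theta^*$ and divides the rest equally among the rivals. By (2), there are at most $N$ concepts.

All start and transition probabilities of $\theta^*$ are positive. The probability of moving to the delimiter is $d$ under $\theta^*$ and at most $\kappa d$ under the rivals, with equality at some states. The probability of starting there lies in $[d,4d]$. The prompt start distribution equals the row of $\theta^*$ at the delimiter, and for small $\delta$ each row of $K$ has a unique largest entry. These facts verify our assumptions and those of Xie et al., and they give $B=\log\kappa$.

### C.4 The posterior and the prediction

Take $\delta$ small enough that $(1-\kappa d)^k\ge1/2$. For $n\ge1$, the prompt $S_n$ ends in $\#$, so a rival can generate it only through ordinary states. Hence $p(S_n\mid\theta_z)$ does not depend on $z$. The prompt has some number $J\ge n$ of delimiters and at most $nk$ other tokens, so
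$$\frac{p(S_n\mid\theta_z)}{p(S_n\mid\theta^*)}\ge(\beta\kappa)^J(1-\kappa d)^{nk}\ge2^n .$$
The posterior is therefore uniform over the keys, and it gives $\theta^*$ a weight $w\le2^{-n}$. For $n=0$, the weight is $w=1/2$.

Let $P'$ be the law of $k$ steps of $K'$ from $\#$. An input $x\in E$ contains no delimiter, so
$$Q_n(x,y)=wP(x,y)+(1-w)\beta P'(x,y)+(1-w)(1-\beta)G(x,y). \tag{3}$$
As $\delta\to0$, both $P$ and $P'$ converge to $P_0$, while $G$ and $E$ stay fixed. Also,
$$P_0(x\in E,\ y=\mathsf a)\ge(1-3/q)(1-\eta)\ge1-2\varepsilon/3.$$
For small $\delta$ we therefore have
$$P(x\in E,\ y=\mathsf a)\ge1-\varepsilon,\qquad \max\{P(x),P'(x)\}\le\tfrac32P_0(x)\quad(x\in E). \tag{4}$$

Suppose that $n\ge\log_2(12/\varepsilon)$, so that $w\le\beta$. By (3), (4) and Lemma 5, every $x\in E$ and $y\ne\mathsf b$ satisfy
$$Q_n(x,y)\le3\beta P_0(x)=\tfrac34\eta P_0(x)<(1-\beta)^2\eta P_0(x)\le Q_n(x,\mathsf b).$$
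Thus $f_n=\mathsf b$ on $E$, and (4) gives $L(f_n)\ge1-\varepsilon$.

Now let $n=0$ and $x\in E$. As $\delta\to0$, the ratio $Q_0(x,y)/P_0(x)$ tends to $(1+\beta)(1-\eta)/2$ for $y=\mathsf a$, to $\eta$ for $y=\mathsf b$, and to 0 otherwise. Since $\eta<1/6$, for small $\delta$ we have $f_0=\mathsf a$ on $E$, and so $L(f_0)\le\varepsilon$. None of the requirements on $\delta$ depends on $n$. ∎

### C.5 Positive transitions

Fix $n_1$. Replace the start and transition probabilities of each rival by $1-\gamma$ times their values plus $\gamma$ times those of $\theta^*$. This makes them all positive and does not increase $B$. Every prompt has positive probability under $\theta^*$, so $Q_n(x,y)$ is continuous at $\gamma=0$. The predictions on $E$ for $n\le n_1$ rest on finitely many strict inequalities, which persist for small $\gamma>0$.

## D Proof of Theorem 3

The bound exceeds 1 if $k\le2m$, so assume $k\ge2m+1$. We show that $Q_n$ behaves, on average over $n$, like a single HMM. Classical results place a misspecified posterior near the set of KL minimizers (Berk, 1966). We need it to be near one point of that set.

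Start $\theta$ at the delimiter state. Let $P_\theta$ be the law of the next $k$ tokens, and let $g_\theta(v)$ be the probability that the next tokens spell $v\#$. Since $|\mathcal D|=1$,
$$g_\theta(v\#v')=g_\theta(v)g_\theta(v').$$
For $n\ge1$, the posterior $\pi_n$ given $S_n$ satisfies
$$\pi_n(d\theta)\propto\pi_1(d\theta)\prod_{i=2}^ng_\theta(O_i),\qquad Q_n=\int P_\theta\,\pi_n(d\theta).$$
Fix a token $u$ that can begin an example. By Assumption 3, every word of length $k$ beginning with $u$ lies in $\operatorname{supp}P$. Put $O^\circ=u\#^{k-1}$.

**Step 1: the posterior keeps $g_\theta(O^\circ)$ away from zero.** Assumption 3 and $\varrho_n=o(n)$ give a constant $C_0$ such that $p(S_n)\ge e^{-C_0n}$ for all prompts. Almost surely, for large $n$, at least $nP(O^\circ)/2$ of the examples $O_2,\dots,O_n$ equal $O^\circ$. Choose $\gamma>0$ with $\gamma^{P(O^\circ)/2}<e^{-C_0}$. The posterior mass of $\{g_\theta(O^\circ)<\gamma\}$ is then at most $(e^{C_0}\gamma^{P(O^\circ)/2})^n\to0$. Hence the compact set
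$$\Theta_\gamma=\{\theta\in\overline\Theta:\ g_\theta(O^\circ)\ge\gamma\}$$
satisfies $\pi_n(\Theta_\gamma)\to1$ almost surely.

**Step 2: the posterior variance vanishes on average.** Fix $O\in\operatorname{supp}P$ and condition on $O_1$. The posterior is then a function of the vector $\mathbf c$ that counts the later examples. Let $a(\mathbf c)\in(0,1]$ and $V(\mathbf c)$ be the posterior mean and variance of $g_\theta(O)$. Adding one copy of $O$ gives
$$a(\mathbf c+e_O)=a(\mathbf c)+V(\mathbf c)/a(\mathbf c)\ge a(\mathbf c)+V(\mathbf c).$$
Let $\mathbf c_j$ be the count vector of $j$ independent examples. By the multinomial formula, the law of $\mathbf c_j+e_O$ has density $\mathbf c\mapsto\mathbf c(O)/((j+1)P(O))$ with respect to the law of $\mathbf c_{j+1}$. This density tends to 1 in $L^1$. Therefore
$$\mathbb E\,a(\mathbf c_{j+1})\ge\mathbb E\,a(\mathbf c_j)+\mathbb E\,V(\mathbf c_j)-o(1).$$
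Summing over $j$ shows that $\frac1n\sum_{j<n}\mathbb E\,V(\mathbf c_j)\to0$.

**Step 3: completed examples determine the process.** Suppose that $\theta,\theta'\in\Theta_\gamma$, and that $g=g_\theta$ and $g'=g_{\theta'}$ agree on $\operatorname{supp}P$. We claim that $P_\theta=P_{\theta'}$.

Write $\emptyset$ for the empty word. Since $g(O^\circ)=g(u)g(\emptyset)^{k-1}$ is positive, and likewise for $g'$, the ratio $\zeta=g'(\emptyset)/g(\emptyset)$ is positive and finite. For $|v|\le k-2$,
$$\frac{g(u\,\#\,v\,\#^{k-2-|v|})}{g(O^\circ)}=\frac{g(v)}{g(\emptyset)^{|v|+1}},$$
and the same identity holds for $g'$. The left sides agree, so $g'(v)=\zeta^{|v|+1}g(v)$. Taking $v=u$ gives $g'(O^\circ)=\zeta^{k+1}g(O^\circ)$, whence $\zeta=1$. Thus $g=g'$ on all words of length at most $2m-1$.

We now use the standard equivalence argument for automata (Paz, 1971). The difference $g(v)-g'(v)$ has the form $\alpha^\top X_{v_1}\cdots X_{v_r}\alpha'$, with matrices of dimension at most $2m$. The span of the vectors $\alpha^\top X_{v_1}\cdots X_{v_r}$ with $r\le j$ increases strictly with $j$ until it stabilizes, which happens by $j=2m-1$. Hence $g=g'$ on all words.

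The delimiter is reachable from every state, so it recurs almost surely. The output is therefore a concatenation of independent segments $v\#$, where $v$ is delimiter-free and has law $g$. This determines $P_\theta$ and proves the claim.

**Step 4: conclusion.** Draw $i$ uniformly from $\{1,\dots,n\}$, draw $S_i$, and draw $\theta,\theta'$ independently from $\pi_i$. By Step 1, both concepts lie in $\Theta_\gamma$ with probability tending to 1. By Step 2,
$$\max_{O\in\operatorname{supp}P}|g_\theta(O)-g_{\theta'}(O)|\to0\quad\text{in probability}.$$
Both $g_\theta$ and $P_\theta$ are continuous in $\theta$. Step 3 and compactness of $\Theta_\gamma$ thus give $\mathbb E\,TV(P_\theta,P_{\theta'})\to0$. By convexity, $\mathbb E\,TV(P_\theta,Q_i)\to0$.

The function $\omega(P,\cdot)$ is uniformly continuous on the simplex, because the term for $x$ is continuous where $Q(x)>0$ and is bounded by $Q(x)$. Lemma 1, applied to the family $\{\theta^*,\theta\}$, gives $\omega(P,P_\theta)\le\sqrt{2m\log(2m)/k}$. Hence
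$$\limsup_{n\to\infty}\frac1n\sum_{i<n}\mathbb E\,\omega(P,Q_i)\le\sqrt{2m\log(2m)/k}.$$
Lemmas 2 and 3 finish the proof. ∎

### D.1 Length of order $m$ is necessary

Fix $\eta\in(0,1/2)$ and a small $d>0$. Use one delimiter state and states $(o,r)\in\{\mathsf a,\mathsf b\}\times\{1,\dots,k\}$ that emit $o$, so that $m=2k+1$. There are two concepts of equal prior mass.

- Under $\theta^*$, the tokens are independent. Each is $\#$ with probability $d$, and is otherwise $\mathsf a$ or $\mathsf b$ with probabilities $1-\eta$ and $\eta$. The index $r$ is uniform.
- The rival emits $\#$ with probability $4d/\eta$ at every step. It uses $r$ to count the tokens since the last delimiter, cyclically, and it swaps the probabilities of $\mathsf a$ and $\mathsf b$ when $r=k$.

Both concepts start as they do after a delimiter, and $\mu=\nu_{\theta^*}$. The hypotheses of Theorem 3 hold, with $B=\log(4/\eta)$.

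Each completed example multiplies the odds in favor of the rival by at least $(4/\eta)\cdot\eta\cdot(1-4d/\eta)^k$, which is at least 2 for small $d$. For large $n$, the predictor therefore outputs $\mathsf b$ on every delimiter-free input. As $d\to0$, its limiting excess risk tends to $1-2\eta$.
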